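\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\setlist{noitemsep,topsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\rgt}{\mathrm{Regret}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\name}{\texttt{RA}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\def\eps{\varepsilon}

\begin{document}

\title{Online Resource Allocation via Pairwise Moment-Matching\\ under Total-Reward Feedback}
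\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller with limited capacity faces $n$ requests a day, with independent values drawn from unknown distributions. She commits to an acceptance policy each morning and observes only the total value it collects. With one unit of capacity, regret $\mathrm{poly}(n)\,\tilde O(\sqrt T)$ over $T$ days is known to be achievable. With $k$ units, the best known $\sqrt T$ bound is exponential in $k$ and requires finitely supported values. We determine the minimax regret for general capacity constraints and arbitrary distributions on $[0,1]$. For constraints with at most $S$ states it is $\min\{S\sqrt T,\,T^{7/12}\}$, up to factors polynomial in $n$ and $\log T$. In particular, the $k$-unit prophet problem has an efficient algorithm with regret $O(n^{5/2}k^{3/2}\sqrt T\log T)$, whereas one knapsack with $O(\log T)$ requests can force regret $\tilde\Omega(T^{7/12})$. Our algorithm learns the \emph{incremental} value of each request from differences between the totals of paired episodes.
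\end{abstract}

\section{Introduction}

Online platforms routinely sell limited capacity, such as advertising budget, seats or computing time, to requests that must be accepted or declined on arrival. The owner of the capacity often delegates these decisions. She gives a rule to an automated agent and later receives one number, the total value collected. She would like to learn a good rule from these totals as quickly as she could from complete logs.

\citet{GKSW24} asked, for stochastic optimization problems in general, how little feedback suffices to retain the $\sqrt T$ regret of full feedback. They showed that the total reward suffices for the prophet problem with \emph{one} unit of capacity, where they obtain regret $O(n^3\sqrt T\log T)$. \citet{ZGN26} gave the first such result for $k$ units. Their bound is $O(n^{2k+1}q^k\sqrt{T\log T})$ when each value takes at most $q$ distinct values. They also proved that exponential dependence on $k$ is necessary in a wider class of ``ordered'' Markov Decision Processes (MDPs). This leaves two questions. Is the $k$-unit prophet problem itself exponentially hard? And does the $\sqrt T$ rate survive for continuous values and general constraints? For the second question we know of no bound better than the $T^{2/3}$ of explore-then-commit.

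We answer both questions. Our algorithm uses an observation that \citet{BFLX22} made for incrementality bidding: a bid affects the future only through a binary outcome, so one empirical distribution function describes the dynamics of every bid. The same is true of an acceptance threshold. Our estimator also resembles theirs, in which the incremental effect of a decision is extracted from a mixed reward by subtracting the rewards of paired episodes and matching moments. They pair episodes by their observed histories. Our learner never sees a history, so she pairs \emph{policies}, and uses a rough model of the dynamics to predict how their histories differ.

\paragraph{Our Results and Contributions.}
Let $k$ be the largest number of requests that can be accepted. Let $S$ be the number of states needed to track the constraint, so that $S\le k+1$ for $k$ units and $S\le B+1$ for a knapsack with integer weights and capacity $B$.
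\begin{itemize}[leftmargin=*]
\item For every downward-closed constraint and all distributions on $[0,1]$, our algorithm has regret
\[
O\big(n^{5/2}k^{1/2}\log T\cdot\min\{S\sqrt T,\;T^{7/12}\}\big)
\]
(Theorem~\ref{thm:upper}). For $k$ units, this replaces the exponential dependence on $k$ by a polynomial and removes the dependence on the support size.
\item Every learner has regret $\Omega(\min\{S\sqrt T,T^{7/12}\}/\sqrt{\log T})$ on some knapsack instance with at most $S$ states and $O(\log T)$ requests (Theorem~\ref{thm:lower}). Full feedback allows regret $\tilde O(n^2\sqrt T)$ for every constraint. So total-reward feedback is polynomially worse in $T$, already for one knapsack.
\end{itemize}
Two facts drive the upper bound. After a short pilot study, the value of a near-optimal policy is linear in a vector of incrementality parameters, up to a second-order error (Proposition~\ref{prop:linear}). This vector may have exponentially many coordinates, but paired episodes are needed only for a low-dimensional part of it, and the error in the remaining part is not amplified by the dimension (Theorem~\ref{thm:estimation}).

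\paragraph{Related Work.}
The closest works are \citet{GKSW24} and \citet{ZGN26}, which refine the decision rule one stage at a time. The use of a pilot study whose errors enter as a product of two small terms is already present in the former. \citet{SW24} study posted pricing with revenue feedback. Another line of work lets the learner observe the individual values that her policy inspects \citep{AGNZ24,LCWLR25,HG26,Wang26}. In reinforcement learning with trajectory feedback \citep{EMM21}, rewards are summed but the visited states are observed. Neither kind of information is available here.

Several of our tools are borrowed. Writing regret as a sum of nonnegative pathwise losses is standard, and is close to the compensated coupling of \citet{VB21}. Our outer loop is phased elimination for misspecified linear bandits, where worst-case misspecification is amplified by the square root of the dimension \citep{LSW20}. Judging a design by its Gaussian width follows \citet{KJKJ20} and \citet{WKJ21}. Our bound on this width combines the log-determinant argument of \citet{SKKS10} with an idea from the analysis of Thompson sampling, that of counting only the information gained about a low-complexity target \citep{RV16,DV18}. The lower bound uses Assouad's method \citep{Tsybakov09}.

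\section{The Sequential Optimization Problem of Resource Allocation (\name)}

In each episode, requests $1,\dots,n$ arrive in this order. Request $i$ has value $X_i\sim D_i$, where $D_i$ is an arbitrary distribution on $[0,1]$. Values are independent across requests and episodes.

\paragraph{Capacity constraints.}
The set of accepted requests must belong to a known family $\F\subseteq2^{[n]}$ that is closed under taking subsets. We assume that $\F$ contains all singletons, since a request that can never be accepted may be deleted. Let $k$ be the size of the largest set in $\F$.

\begin{definition}[States and width]
Two feasible subsets of $[i-1]$ are equivalent if they have the same feasible extensions by subsets of $\{i,\dots,n\}$. The equivalence classes are the \emph{states} at round $i$. The \emph{width} $S$ is the largest number of states at any round.
\end{definition}

Always $S\le2^{n-1}$. If requests consume known integer amounts of resources with integer capacities $B_1,B_2,\dots$, then $S\le\prod_j(B_j+1)$. From state $s$, rejection leads to a state $s^0$, and acceptance, when it is feasible, leads to a state $s^1$.

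\paragraph{The optimization problem.}
A \emph{policy} $\pi$ chooses each acceptance indicator $A_i\in\{0,1\}$ as a possibly randomized function of $X_1,\dots,X_i$, subject to feasibility. Its total reward is $Y=\sum_iA_iX_i\in[0,k]$. We write
\[
J(\pi)=\E^\pi[Y],\qquad \opt=\max_\pi J(\pi),\qquad \Delta(\pi)=\opt-J(\pi).
\]

\section{The Optimal Policy of \name{} and its Reinforcement Learning}

\subsection{The Offline Optimal Policy of \name}

\begin{definition}[Threshold policy]
A deterministic threshold policy accepts request $i$ in state $s$ if and only if $X_i\ge b_i(s)$. Here $b_i(s)\in[0,\infty]$, and $b_i(s)=\infty$ where acceptance is infeasible. A threshold policy is a mixture of such policies, sampled at the start of the episode.
\end{definition}

Let $V_i(s)$ be the optimal expected reward from round $i$ onward in state $s$, with $V_{n+1}=0$. The \emph{price} of request $i$ in state $s$ is $\tau_i(s)=V_{i+1}(s^0)-V_{i+1}(s^1)$, or $\infty$ if acceptance is infeasible. Prices are nonnegative because $\F$ is downward closed. Put $H_i(t)=\E(X_i-t)^+$. The usual Bellman equation then reads as follows.

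\begin{proposition}\label{prop:bellman}
The thresholds $b_i(s)=\tau_i(s)$ are optimal, and $V_i(s)=V_{i+1}(s^0)+H_i(\tau_i(s))$.
\end{proposition}

Thus $H_i(\tau_i(s))$ is what the seller gains from the arrival of request $i$, compared with its absence. We call it the \emph{incrementality} of the request in state $s$.

\subsection{Reinforcement Learning of \name{} with Unknown Distributions}

\paragraph{Learner's Observations.}
The learner knows $\F$ and $T$, but not the distributions. In episode $t$ she commits to a policy $\pi^t$ and observes only its total reward. Her objective is
\[
\rgt(T)=\E\sum_{t=1}^T\Delta(\pi^t).
\]
Our algorithm uses only threshold policies, while our lower bound allows all policies. There are two obstacles to learning.
\begin{itemize}[leftmargin=*]
\item \textbf{Challenge 1: mixed rewards and hidden states.} A total reveals neither the accepted requests nor the visited states. There is no trajectory on which to regress it.
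\item \textbf{Challenge 2: expensive samples.} The learner can \emph{probe} request $i$, by accepting it and rejecting all others. This returns a sample of $D_i$ but can cost regret $k$. Since $M$ probes give accuracy only $M^{-1/2}$, probing alone leads to regret of order $T^{2/3}$.
\end{itemize}

\paragraph{A pilot study.}
The learner starts by probing every request equally often. Let $\hat D_i$ be the resulting empirical distributions. We call the pilot \emph{$\alpha$-accurate} if
\begin{equation}\label{eq:accurate}
\Big(\sqrt{D_i(I)}-\sqrt{\hat D_i(I)}\Big)^2\le\alpha\qquad\text{for all $i$ and all intervals $I$.}
\end{equation}
Up to logarithms, $\alpha$ is the inverse of the sample size (Lemma~\ref{lem:vc}). A hat denotes a quantity computed from the pilot distributions, as in $\hat J$, $\hat\tau_i$ and $\hat H_i$. Writing $s_i$ for the state at round $i$, define vectors indexed by the pairs $(i,s)$:
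\[
p_{i,s}=\min\{\hat\tau_i(s),1\},\quad
\theta_{i,s}=H_i(p_{i,s}),\quad
\hat\theta_{i,s}=\hat H_i(p_{i,s}),\quad
\mu(\pi)_{i,s}=\hat\PP^\pi(s_i=s).
\]
Let $o(\pi)=\hat J(\pi)-\ip{\mu(\pi)}{\hat\theta}$. The learner knows all of these except the incrementality vector $\theta$.

\begin{proposition}[Linearization]\label{prop:linear}
If the pilot is $\alpha$-accurate, then every threshold policy satisfies
\[
\big|J(\pi)-o(\pi)-\ip{\mu(\pi)}{\theta}\big|\le5n\sqrt{\alpha\,\Delta(\pi)}+14n^2\alpha .
\]
\end{proposition}

The proof is in Appendix~\ref{app:linear}. For near-optimal policies, this error is far below the pilot's own error of order $\sqrt\alpha$. It does not depend on the number of states or thresholds, because each transition depends only on which of two intervals contains $X_i$.

\section{Incrementality Estimation via Pairwise Moment-Matching}\label{sec:estimation}

Let $\Pi$ be a set of threshold policies with $\mu(\Pi)$ compact. To compare its members, we need to estimate $\theta$ in the seminorm
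\[
\|x\|_\Pi=\max_{\pi,\pi'\in\Pi}\ip{\mu(\pi)-\mu(\pi')}{x}.
\]
By Proposition~\ref{prop:linear}, the difference between the totals of two policies gives one noisy linear equation in $\theta$. There may be far too many unknowns for these equations. However, all the unknowns are values of the $n$ functions $H_i$, and probes determine the local shape of $H_i$ much more accurately than its level. We therefore split each $H_i$ into a piecewise linear part and a remainder.

Fix a positive integer $K\le S$ and put $d=3nK$. The \emph{knots} of request $i$ are the multiples of $1/K$ in $[0,1]$, the quantiles of $\hat D_i$ of orders $1/K,\dots,(K-1)/K$, and, if $K=S$, all the points $p_{i,s}$. There are at most $3K$ of them. The open intervals between consecutive knots are the \emph{cells} of request $i$. Each cell has length at most $1/K$ and $\hat D_i$-mass at most $1/K$.

Let $\Phi$ be the matrix that takes values at the knots and interpolates them linearly to the points $p_{i,s}$. It has one diagonal block per request and at most $d$ columns, and its rows are probability vectors. For a cell $I=(a,b)$, let
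\[
\beta_I(x,t)=\frac{(\min\{x,t\}-a)(b-\max\{x,t\})}{b-a}\,\ind\{x,t\in I\}
\]
be the covariance kernel of the Brownian bridge on $I$. Given a number $M$ of probes, set
\begin{equation}\label{eq:prior}
(\Gamma_0)_{(i,s),(j,s')}=\frac{\ind\{i=j\}}{MK^2}\sum_{\text{cells $I$ of $i$}}\beta_I(p_{i,s},p_{i,s'}),
\qquad \Sigma_0=\Phi\Phi^\top+\Gamma_0,\qquad \nu=2n .
\end{equation}
Note that $\Gamma_0=0$ when $K=S$. Algorithm~\ref{alg:pair} weights its moment equations as if the error of the probes were $\N(0,\Sigma_0)$ and the noise in each equation were $\N(0,\nu^2)$. The guarantee makes no Gaussian assumption.

\begin{algorithm}[ht]
\caption{Moment-matching on pairs of policies}\label{alg:pair}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the pilot, a set $\Pi$, and integers $K,M,N$.
\FOR{$t=1,\dots,N$}
\STATE Draw $\vartheta_t\sim\N(0,\Sigma_{t-1})$. Let $\pi_t$ maximize and $\pi_t'$ minimize $\ip{\mu(\cdot)}{\vartheta_t}$ over $\Pi$.
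\STATE Set $z_t=\mu(\pi_t)-\mu(\pi_t')$ and
$\Sigma_t=\Sigma_{t-1}-\Sigma_{t-1}z_tz_t^\top\Sigma_{t-1}/(\nu^2+z_t^\top\Sigma_{t-1}z_t)$.
\ENDFOR
\STATE Take $M$ new probes $X_{i1},\dots,X_{iM}$ of each request $i$. Set $\tilde\theta_{i,s}=\frac1M\sum_{a=1}^M(X_{ia}-p_{i,s})^+$.
\STATE For each $t$, play $\pi_t$ and $\pi_t'$ once each, observe their totals $Y_t$ and $Y_t'$, and set
\[
y_t=\big(Y_t-o(\pi_t)\big)-\big(Y_t'-o(\pi_t')\big)-\ip{z_t}{\tilde\theta}.
\]
\STATE \textbf{Output:} $\bar\theta=\tilde\theta+Gy$, where $Z$ has rows $z_t^\top$ and $G=\Sigma_0Z^\top(\nu^2I+Z\Sigma_0Z^\top)^{-1}$.
\end{algorithmic}
\end{algorithm}

The pairs are selected before the new probes are taken. The error of the probes is therefore random and independent of the design, which lets us avoid the dimension factor that an arbitrary misspecification would cost.

\begin{theorem}[Estimation error]\label{thm:estimation}
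Fix an $\alpha$-accurate pilot with $\alpha\le1/K$, and let $M\ge2dK$. Suppose that $|J(\pi)-o(\pi)-\ip{\mu(\pi)}{\theta}|\le\zeta$ for all $\pi\in\Pi$, where $2\zeta\sqrt N\le n$. Then
\[
\E\|\bar\theta-\theta\|_\Pi\le36\,nd\sqrt{\frac{\log(1+N)}{N}}+18\sqrt{\frac{n^3}{MK^3}}\;\ind\{K<S\}.
\]
\end{theorem}

We prove the theorem in Appendix~\ref{app:estimation}.

\section{The Full Learning Algorithm and its Regret Analysis}

Algorithm~\ref{alg:full} maintains a set of policies that are within $\eps$ of optimal, and halves $\eps$ in each phase. For a sufficiently large absolute constant $\kappa$, its parameters are
\begin{gather*}
L=\lceil\log T\rceil,\qquad K=\min\{S,\lceil T^{1/12}\rceil\},\qquad d=3nK,\qquad \eps_*=dL\sqrt{kn^3/T},\\
M=\lceil\kappa^2n^2d^2/\eps_*\rceil,\qquad N(\eps)=\lceil\kappa n^2d^2L/\eps^2\rceil .
\end{gather*}
It stops as soon as $T$ episodes have been used. Line~\ref{line:median} is the standard way to boost confidence in a metric space \citep{HS16}.

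\begin{algorithm}[ht]
\caption{Online allocation from total rewards}\label{alg:full}
\begin{algorithmic}[1]
\STATE Probe each request $L^2M$ times to form the pilot.
\STATE Let $\Pi$ contain all threshold policies with thresholds in $\{0,\frac1T,\frac2T,\dots,1,\infty\}$. Set $\eps=k$.
\WHILE{$\eps\ge\eps_*$}
\STATE Run Algorithm~\ref{alg:pair} independently $16L$ times on $\Pi$, with parameters $K,M,N(\eps)$.
\STATE Select an output $\bar\theta$ that is within $\eps/24$, in $\|\cdot\|_\Pi$, of more than half of the outputs. If there is none, select the first.\label{line:median}
\STATE Put $f(\pi)=o(\pi)+\ip{\mu(\pi)}{\bar\theta}$. Set $\Pi\leftarrow\{\pi\in\Pi:f(\pi)\ge\max_\Pi f-\eps/4\}$ and $\eps\leftarrow\eps/2$.
\ENDWHILE
\STATE Play any policy in $\Pi$ for the remaining episodes.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Computational efficiency]
Let $x_{i,s,b}$ be the probability, under the pilot distributions, of reaching $s$ at round $i$ and using threshold $b$. The attainable vectors $x$ are described by linear flow constraints. Each is attained by drawing the thresholds independently, with probabilities proportional to $x_{i,s,\cdot}$ (and arbitrarily at states of zero flow). Both $\mu$ and $o$ are linear in $x$, and each phase adds one linear constraint. Given the state diagram, the algorithm thus needs $\mathrm{poly}(n,S,T)$ arithmetic operations, random draws, and linear programs of polynomial size.
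\end{remark}

\paragraph{Regret Analysis.}
Proposition~\ref{prop:linear} and Theorem~\ref{thm:estimation} together give our main guarantee, proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
For every downward-closed $\F$, all distributions on $[0,1]$ and all $T\ge2$, Algorithm~\ref{alg:full} satisfies
\[
\rgt(T)=O\Big(n^{5/2}k^{1/2}\log T\cdot\min\big\{S\sqrt T,\;T^{7/12}\big\}\Big).
\]
For the $k$-unit prophet problem, the regret is $O(n^{5/2}k^{3/2}\sqrt T\log T)$.
\end{theorem}

\paragraph{A Matching Lower Bound.}
The following informal calculation explains the exponent $7/12$. Suppose that early requests leave the knapsack at one of $K$ random levels. At each level there is a choice worth $\delta$, whose correct answer is encoded by a bump of width $1/K$ in some $H_i$. Ignoring the choices costs $T\delta$. Each choice moves the mean total by only $\delta/K$, so learning from totals takes $K^2/\delta^2$ episodes and costs $K^2/\delta$. Detecting the bumps directly takes $1/(\delta^2K^3)$ probes. All three costs equal $T^{7/12}$ when $K=T^{1/12}$ and $\delta=T^{-5/12}$. Appendix~\ref{app:lower} proves that no other strategy does substantially better.

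\begin{theorem}\label{thm:lower}
Let $K=2^m$ with $2\le K\le T^{1/12}$. There is a knapsack constraint with $n=2m+6$ requests, positive integer weights and capacity $20K-3$, on which every learner has
\[
\rgt(T)=\Omega\big(K\sqrt{T/m}\big)
\]
for some value distributions. This holds even if all but one of the distributions are known.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $S\ge40$, $T\ge2^{12}$ and $n\ge2\log_2\min\{S,T^{1/12}\}+6$. The largest minimax regret among constraints with $n$ requests and width at most $S$ lies between $\Omega(1/\sqrt{\log T})$ and $O(n^3\log T)$ times $\min\{S\sqrt T,T^{7/12}\}$.
\end{corollary}

For the lower bound, take the largest power of two $K\le\min\{S/20,T^{1/12}\}$, and append requests of value zero and weight one.

\begin{remark}[Separation from full feedback]
Suppose that all $n$ values were revealed after each episode. After $t$ episodes the empirical distributions would be $\alpha$-accurate with high probability, for $\alpha=O(\log(nT)/t)$. By \eqref{eq:means} and \eqref{eq:prices} below, using the empirical prices as thresholds loses at most $4n^2\sqrt\alpha$ per episode. This gives regret $\tilde O(n^2\sqrt T)$ for every constraint. With total rewards, Theorem~\ref{thm:lower} excludes $\mathrm{poly}(n)\,T^a$ for every $a<7/12$.
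\end{remark}

\section{Discussions and Future Work}

Our bounds are tight in $S$ and $T$ up to logarithmic factors, but we have not determined the best power of $n$ or $k$. They are consistent with the exponential lower bound of \citet{ZGN26} for ordered MDPs, since in \name{} a probe of one request informs the learner about all states of its round. We do not know whether matroids of exponential width admit regret $\mathrm{poly}(n)\sqrt T$. We have also assumed known resource consumption and two outcomes per request. Unknown random sizes, and online matching with a separate value for each resource, would need new arguments.

\clearpage
\begin{center}{\Large\textbf{Appendix}}\end{center}
\appendix

\section{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

The maps $J,o,\mu,\Delta$ are linear under mixing, and the square root is concave. So it suffices to consider a deterministic threshold policy. We abbreviate $\tau_i=\tau_i(s_i)$ and use the convention $0\cdot\infty=0$.

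\paragraph{Step 1: a pathwise identity.}
By Proposition~\ref{prop:bellman}, every feasible path satisfies $V_i(s_i)-V_{i+1}(s_{i+1})=H_i(\tau_i)+A_i\tau_i$. Summing over $i$ gives
\begin{equation}\label{eq:telescope}
\opt=\sum_iH_i(\tau_i)+\sum_iA_i\tau_i .
\end{equation}
Define the loss
\[
\ell=\sum_i\big[(1-A_i)(X_i-\tau_i)^++A_i(\tau_i-X_i)^+\big].
\]
Its $i$th term equals $(X_i-\tau_i)^+-A_i(X_i-\tau_i)$. Hence \eqref{eq:telescope} implies
\[
Y=\opt+\sum_i\big[(X_i-\tau_i)^+-H_i(\tau_i)\big]-\ell .
\]
Take expectations under the true distributions and under the pilot distributions, keeping the \emph{true} prices in both cases. Since $X_i$ is independent of $s_i$, we obtain, with $h_i=H_i-\hat H_i$,
\begin{equation}\label{eq:means}
\Delta(\pi)=\E\ell,\qquad
J(\pi)-\hat J(\pi)-\sum_{i,s}\mu(\pi)_{i,s}\,h_i(\tau_i(s))=\hat\E\ell-\E\ell .
\end{equation}

\paragraph{Step 2: replacing the prices.}
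By \eqref{eq:accurate}, $|D_i(I)-\hat D_i(I)|\le2\sqrt\alpha$ for every interval. Now $h_i(t)=\int_t^\infty(D_i-\hat D_i)((x,\infty))\,dx$. So on $[0,\infty)$ the function $h_i$ is bounded in absolute value by $2\sqrt\alpha$, is $2\sqrt\alpha$-Lipschitz, and vanishes from $1$ onward.

Where acceptance is feasible, $V_i(s)=\E\max\{V_{i+1}(s^0),X_i+V_{i+1}(s^1)\}$, and elsewhere $V_i(s)=V_{i+1}(s^0)$. Therefore $\|V_i-\hat V_i\|_\infty\le\|V_{i+1}-\hat V_{i+1}\|_\infty+2\sqrt\alpha$. The prices $\tau_i(s)$ and $\hat\tau_i(s)$ are thus either both infinite or satisfy
\begin{equation}\label{eq:prices}
|\tau_i(s)-\hat\tau_i(s)|\le4n\sqrt\alpha .
\end{equation}
It follows that $|h_i(\tau_i(s))-h_i(p_{i,s})|\le8n\alpha$. The entries of $\mu(\pi)$ sum to $n$, so the sum in \eqref{eq:means} is within $8n^2\alpha$ of $\ip{\mu(\pi)}{\theta-\hat\theta}$.

\paragraph{Step 3: comparing the expected losses.}
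The laws $D_i$ and $\hat D_i$ may be mutually singular, so we first reduce $\ell$ to finitely many comparisons. Let $u_1,\dots,u_n$ be uniform on $[0,1]$ and independent of each other and of the values. Put $\chi_i=\ind\{X_i>u_i\}$ and
\[
\ell'=\sum_i\Big[(1-A_i)\chi_i\ind\{u_i\ge\tau_i\}+A_i(1-\chi_i)\ind\{u_i<\tau_i\}+A_i(\tau_i-1)^+\Big].
\]
Averaging $\ell'$ over $u$ gives $\ell$. By \eqref{eq:telescope}, $0\le\ell'\le n+\opt\le2n$.

For fixed $u$, the variable $\ell'$ is a function of the sequence $(A_i,\chi_i)_{i\le n}$. Let $P_u$ and $\hat P_u$ be the two laws of this sequence. Given the earlier pairs, $(A_i,\chi_i)$ records which of at most three intervals contains $X_i$. By \eqref{eq:accurate}, its two conditional laws have Hellinger affinity at least $1-3\alpha/2$. Summing out the rounds from last to first gives $\sum(P_u\hat P_u)^{1/2}\ge1-3n\alpha/2$. Equivalently, $\sum(P_u^{1/2}-\hat P_u^{1/2})^2\le3n\alpha$. The triangle inequality in $L^2$ now yields
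\[
\big((\E\ell)^{1/2}-(\hat\E\ell)^{1/2}\big)^2\le\int\sum\ell'\,\big(P_u^{1/2}-\hat P_u^{1/2}\big)^2du\le6n^2\alpha .
\]
Since $\E\ell=\Delta(\pi)$, we get $|\hat\E\ell-\E\ell|\le5n\sqrt{\alpha\Delta(\pi)}+6n^2\alpha$. Combining this with \eqref{eq:means} and Step~2 proves the proposition. \qed

\section{Proof of Theorem~\ref{thm:estimation}}\label{app:estimation}

For a positive semidefinite matrix $\Sigma$, let $\omega(\Sigma)=\E\|g\|_\Pi$, where $g\sim\N(0,\Sigma)$. Lemma~\ref{lem:width} lists the properties of $\omega$ that we use. Our first lemma bounds the error in the Gaussian model that motivates the algorithm.

\begin{lemma}\label{lem:design}
The pairs selected by Algorithm~\ref{alg:pair} satisfy
\[
\E\,\omega(\Sigma_N)\le4nd\sqrt{\frac{\log(1+N)}{N}}+2\sqrt{\frac{n^3}{MK^3}}\;\ind\{K<S\}.
\]
\end{lemma}

\begin{proof}
The diagonal entries of $\Gamma_0$ are at most $1/(4MK^3)$, and $\|x\|_\Pi\le2\sum_i\max_s|x_{i,s}|$. The Gaussian maximal inequality and $2S\le2^n$ give
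\begin{equation}\label{eq:tail}
\omega(\Gamma_0)\le2n\sqrt{\frac{2\log(2S)}{4MK^3}}\;\ind\{K<S\}\le2\sqrt{\frac{n^3}{MK^3}}\;\ind\{K<S\}.
\end{equation}
Each block of $z_t$, and each block of $\Phi^\top z_t$, is a difference of two probability vectors. Hence $\|\Phi^\top z_t\|_2^2\le2n$ and $z_t^\top\Gamma_0z_t\le n$. In particular, $z_t^\top\Sigma_0z_t\le\nu^2$.

Fix any realization of $z_1,\dots,z_N$, and consider the following auxiliary model. Let $x=\Phi u+v$, with $u\sim\N(0,I)$ and $v\sim\N(0,\Gamma_0)$ independent. Observe each $\ip{z_t}{x}$ with independent $\N(0,\nu^2)$ noise. Then $\Sigma_t$ is the covariance of $x$ given the first $t$ observations. Let $\Gamma_t\preceq\Gamma_0$ be its covariance given these observations \emph{and} $u$. Both matrices depend only on $z_1,\dots,z_t$. The conditional mean of $x$ is affine in $u$. By the law of total covariance, $\Sigma_t-\Gamma_t$ is therefore positive semidefinite and has rank at most $d$.

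Put $a_t=z_t^\top(\Sigma_{t-1}-\Gamma_{t-1})z_t$. The determinant of a Gaussian covariance matrix is the product of the successive conditional variances. Applying this to the observations, with and without conditioning on $u$, gives
\begin{align*}
\prod_{t=1}^N\Big(1+\frac{a_t}{\nu^2+z_t^\top\Gamma_{t-1}z_t}\Big)
&=\frac{\det(\nu^2I+Z\Sigma_0Z^\top)}{\det(\nu^2I+Z\Gamma_0Z^\top)}\\
&=\det\big(I+\Phi^\top Z^\top(\nu^2I+Z\Gamma_0Z^\top)^{-1}Z\Phi\big)\le(1+N)^d .
\end{align*}
The last step holds because the matrix added to $I$ has order at most $d$ and trace at most $N$. Each fraction on the left lies in $[a_t/(2\nu^2),1]$, and $\log(1+r)\ge r/2$ on $[0,1]$. So every realization satisfies
\begin{equation}\label{eq:potential}
\sum_{t=1}^Na_t\le4\nu^2d\log(1+N).
\end{equation}

Now condition on $z_1,\dots,z_{t-1}$. We may generate the algorithm's draw as $\vartheta_t=Pg+r$, where $PP^\top=\Sigma_{t-1}-\Gamma_{t-1}$, and $g\sim\N(0,I_d)$ and $r\sim\N(0,\Gamma_{t-1})$ are independent. By the choice of $z_t$ and the Cauchy--Schwarz inequality, the conditional expectations satisfy
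\[
\omega(\Sigma_{t-1})=\E\ip{z_t}{\vartheta_t}\le\E\big[\|P^\top z_t\|_2\|g\|_2\big]+\E\|r\|_\Pi\le\sqrt{d\,\E a_t}+\omega(\Gamma_0).
\]
Finally, $\Sigma_N\preceq\Sigma_{t-1}$. Average over $t$ and over the design, and apply Jensen's inequality, \eqref{eq:potential} and \eqref{eq:tail}.
\end{proof}

The second lemma shows that the actual error of the probes is dominated by the Gaussian model.

\begin{lemma}\label{lem:probes}
Under the hypotheses of Theorem~\ref{thm:estimation}, every fixed square matrix $Q$ satisfies
\[
\E\|Q(\theta-\tilde\theta)\|_\Pi\le7\,\omega(Q\Sigma_0Q^\top).
\]
\end{lemma}

\begin{proof}
Let $w_{ia}$ be the vector with entries $(X_{ia}-p_{i,s})^+$ in block $i$ and zeros elsewhere. These vectors are independent, $\tilde\theta=M^{-1}\sum_{i,a}w_{ia}$, and $\E\tilde\theta=\theta$.

On a cell $I$, the linear interpolant of $t\mapsto(x-t)^+$ exceeds that function by exactly $\beta_I(x,t)$. Therefore $w_{ia}=\Phi u_{ia}-v_{ia}$, where $u_{ia}$ lists the values of $(X_{ia}-\cdot)^+$ at the knots of request $i$. If $X_{ia}$ lies in a cell $I$, then $v_{ia}$ has entries $\beta_I(X_{ia},p_{i,s})$ in block $i$. If $X_{ia}$ is a knot, then $v_{ia}=0$.

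We have $\|u_{ia}\|_2^2\le3K$. For $X_{ia}\in I$, the Cauchy--Schwarz inequality for the positive semidefinite kernel $\beta_I$ gives, on block $i$,
\[
v_{ia}v_{ia}^\top\preceq\beta_I(X_{ia},X_{ia})\,\big[\beta_I(p_{i,s},p_{i,s'})\big]_{s,s'}\preceq\frac1{4K}\big[\beta_I(p_{i,s},p_{i,s'})\big]_{s,s'} .
\]
Let $\rho$ be $K/M$ times the largest number of new probes of one request that fall in one of its cells. Using $(a-b)(a-b)^\top\preceq2aa^\top+2bb^\top$ and $M\ge6K$, we find
\[
\frac1{M^2}\sum_{i,a}w_{ia}w_{ia}^\top\preceq\frac{6K}{M}\Phi\Phi^\top+\frac\rho2\,\Gamma_0\preceq(1+\rho)\Sigma_0 .
\]
By \eqref{eq:accurate} and $\alpha\le1/K$, each cell has true mass at most $4/K$. So $\rho$ is the maximum of at most $d$ variables, each with mean at most $4$ and variance at most $4K/M$. Hence $\E\rho\le4+\sqrt{4dK/M}\le6$. By Lemma~\ref{lem:width},
\[
\E\|Q(\theta-\tilde\theta)\|_\Pi\le\sqrt{2\pi}\;\E\sqrt{1+\rho}\;\omega(Q\Sigma_0Q^\top)\le7\,\omega(Q\Sigma_0Q^\top).\qedhere
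\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimation}]
Condition on the selected pairs, which are independent of the new probes. Then
\[
y=Z(\theta-\tilde\theta)+\xi+e,
\]
where $\xi_t$ is $Y_t-Y_t'$ minus its mean, and $e$ is a fixed vector with $|e_t|\le2\zeta$. Consequently
\[
\theta-\bar\theta=(I-GZ)(\theta-\tilde\theta)-G\xi-Ge .
\]
In the auxiliary model, $G$ maps the observations to the conditional mean of $x$, and $\Sigma_N$ is the covariance of the resulting error. This is the matrix identity
\[
\Sigma_N=(I-GZ)\Sigma_0(I-GZ)^\top+\nu^2GG^\top .
\]
Each of its two summands is thus dominated by $\Sigma_N$.

By Lemma~\ref{lem:probes}, the first error term has expected seminorm at most $7\omega(\Sigma_N)$. For the second, the variables $Y_t-Y_t'$ are independent and bounded in absolute value by $n=\nu/2$. Lemma~\ref{lem:width} gives $\E\|G\xi\|_\Pi\le\frac12\sqrt{2\pi}\,\omega(\Sigma_N)$. For the third, $\|e\|_2\le n$ implies $Gee^\top G^\top\preceq\Sigma_N/4$, so $\|Ge\|_\Pi\le\frac12\sqrt{\pi/2}\,\omega(\Sigma_N)$. The three constants sum to less than $9$. Taking the expectation over the pairs and applying Lemma~\ref{lem:design} finishes the proof.
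\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Since $T\eps_*=3n^{5/2}k^{1/2}KL\sqrt T$, it suffices to prove $\rgt(T)=O(T\eps_*)$. This is immediate if $\eps_*>k$. Assume therefore that $\eps_*\le k$, which implies $T\ge9n^4$. We need accuracy guarantees only for stages that finish within $T$ episodes. In deriving them we may thus assume $L^2M\le T$ and $N(\eps)\le T$.

By Lemma~\ref{lem:vc} and a union bound over requests, with probability at least $1-1/T$ the pilot is $\alpha$-accurate for $\alpha=c_1/(LM)$. Here $c_1$ is an absolute constant independent of $\kappa$. Fix such a pilot. As $M\ge\kappa^2d^2$, we have $M\ge2dK$ and $\alpha\le1/K$ for large $\kappa$.

Let $\pi^\circ$ be obtained by rounding every true price up to the threshold grid. Each term of its loss $\ell$ is at most $1/T$, so $\Delta(\pi^\circ)\le n/T\le\eps_*/8$. We maintain the invariant
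\begin{equation}\label{eq:invariant}
\pi^\circ\in\Pi\qquad\text{and}\qquad\Delta(\pi)\le\eps\quad\text{for all }\pi\in\Pi,
\end{equation}
which holds initially.

\begin{lemma}\label{lem:phase}
If \eqref{eq:invariant} holds at the start of a completed phase, then it holds at the end with conditional probability at least $1-T^{-2}$.
\end{lemma}

\begin{proof}
We have $n^2\alpha\le c_1\eps/(\kappa^2d^2L)\le\eps$. By Proposition~\ref{prop:linear}, the linearization error on $\Pi$ is at most
\[
\zeta:=19n\sqrt{\alpha\eps}\le\frac{19\sqrt{c_1}\,\eps}{\kappa d\sqrt L}.
\]
Also $N(\eps)\le2\kappa n^2d^2L/\eps^2$. For large $\kappa$ it follows that $\zeta\le\eps/32$ and $2\zeta\sqrt{N(\eps)}\le n$. So Theorem~\ref{thm:estimation} applies.

The first term of its bound is at most $36\eps\sqrt{2/\kappa}$. The second is present only if $K<S$. In that case $K\ge T^{1/12}$, so $\eps_*\ge K/\sqrt T\ge K^{-5}$ and
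\[
\frac{n^3}{MK^3}\le\frac{\eps_*}{9\kappa^2nK^5}\le\frac{\eps^2}{9\kappa^2}.
\]
For large $\kappa$, each run thus has expected error at most $\eps/192$. By Markov's inequality, its error is at most $\eps/48$ with probability at least $3/4$. Call such a run good. By Hoeffding's inequality, more than half of the $16L$ runs are good with probability at least $1-e^{-2L}\ge1-T^{-2}$.

On this event, every good output qualifies in Line~\ref{line:median}, and every qualifying output is within $\eps/24$ of a good one. Hence $\|\bar\theta-\theta\|_\Pi\le\eps/16$. For all $\pi,\pi'\in\Pi$ we obtain
\[
\big|f(\pi)-f(\pi')-(J(\pi)-J(\pi'))\big|\le\eps/16+2\zeta\le\eps/8 .
\]
So $\max_\Pi f-f(\pi^\circ)\le\Delta(\pi^\circ)+\eps/8\le\eps/4$, and $\pi^\circ$ is retained. Every retained $\pi$ has $\Delta(\pi)\le\Delta(\pi^\circ)+\eps/4+\eps/8\le\eps/2$.
\end{proof}

There are $O(L)$ phases, and at most $T$ of them are completed. The pilot or the invariant fails with probability at most $2/T$, which adds at most $2k=O(T\eps_*)$ to the regret. The remaining regret comes from three kinds of episodes.

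\textbf{Probes.} There are $O(nL^2M)$ probes, each with regret at most $k$. They cost $O(kn^3d^2L^2/\eps_*)=O(T\eps_*)$.

\textbf{Paired episodes.} A phase plays at most $32LN(\eps)$ policies from $\Pi$, each with regret at most $\eps$. Summing over the geometric sequence of values $\eps\ge\eps_*$ gives $O(n^2d^2L^2/\eps_*)=O(T\eps_*)$.

\textbf{Final episodes.} After the loop, each episode has regret less than $\eps_*$.

Adding these contributions proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this section $C$ denotes an absolute constant that may change from line to line.

\paragraph{The instance.}
The knapsack has capacity $5-\frac3{4K}$. The requests arrive in the order shown.
\begin{center}
\begin{tabular}{lll}
\toprule
Request & Weight & Value\\
\midrule
bit $j$, for $j=1,\dots,m$ & $2^{-j}$ & $a_j$, uniform on $\{0,1\}$\\
gate & $2$ & $1/8$\\
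light & $2$ & $U/8$\\
heavy & $4$ & $(1+U')/8$\\
filler & $3$ & $1/8$\\
coin $j$, for $j=1,\dots,m+1$ & $2^{-j}$ & $2^{-j}/8$\\
noise & $1/(4K)$ & $\Xi/8$\\
\bottomrule
\end{tabular}
\end{center}
Multiplying by $4K$ gives integer weights and capacity $20K-3$. All weights but the last are multiples of $1/(2K)$. So the earlier requests share a capacity of $5-1/K$, and the noise request always fits.

The variable $\Xi$ has density $\phi(x)=\frac23\sin^4(\pi x/4)\,\ind\{4\le x\le8\}$. This density is twice continuously differentiable on $\mathbb R$ and satisfies $|\phi'|,|\phi''|\le C\sqrt\phi$. It is unimodal with mode $6$, and $\phi\ge\phi(6)/4$ on $[5,7]$.

For $c=0,\dots,K-1$, let $I_c=(\frac cK,\frac{c+1}K)$, with midpoint $t_c$. Let $\psi_c$ equal $1$ on the two outer quarters of $I_c$, $-1$ on its middle half, and $0$ elsewhere. Then $\psi_c$ is orthogonal to all affine functions, and $\int\psi_c(u)(u-t_c)^+du=1/(16K^2)$.

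Fix $\eta\in(0,1/6]$ and unknown signs $\sigma\in\{\pm1\}^K$. The variable $U$ has atoms of mass $1/4$ at $0$ and at $1$, and density $\frac12(1+\eta\sum_c\sigma_c\psi_c)$ on $(0,1)$. The variable $U'$ has the same law with $\eta=0$. The properties of $\psi_c$ give
\begin{equation}\label{eq:gap}
\tfrac18\E(U-t_c)^+-\tfrac18\E(U'-t_c)^+=\sigma_c\delta,\qquad\text{where }\delta=\frac{\eta}{256K^2}.
\end{equation}

Define the \emph{level} $\mathbf c=K\sum_j2^{-j}a_j$, which is uniform on $\{0,\dots,K-1\}$, and let $W=\sum_ja_j$. Fix $\sigma$ and an arbitrary deterministic policy $\pi$. Its decision at the gate is a function of $\mathbf c$. Call a level $c$ \emph{wrong} if $\pi$ accepts the gate there and $\sigma_c=-1$, or rejects it and $\sigma_c=1$. Put $U^*=U$ if the gate is accepted and $U^*=U'$ otherwise. Define the ideal rewards
\[
R^\circ=W+\tfrac18\Big(2-\tfrac1{2K}+(U^*-t_{\mathbf c})^+\Big),\qquad Y^\circ=R^\circ+\Xi/8 .
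\]
Let $R$ be the value that $\pi$ actually collects before the noise request.

\begin{lemma}\label{lem:ideal}
We have $R\le R^\circ$ on every path, and
$\Delta(\pi)\ge\E[Y^\circ-Y]+\frac\delta K\,\#\{\text{wrong levels}\}$.
\end{lemma}

\begin{proof}
The gate, the light and heavy requests, the filler and the coins are together worth at most $3/4$. If $\pi$ rejects a bit of value $1$, then $R\le W\le R^\circ$.

Otherwise, the capacity left for these requests is at most $4+r$, where $r=1-\frac1{2K}-t_{\mathbf c}<1$. Among the gate, the light request, the heavy request and the filler, the only pair that fits consists of the first two. Measure values in units of $1/8$, so that all the coins together are worth $1-\frac1{2K}$.
\begin{itemize}[leftmargin=*]
\item If the gate is accepted, the policy collects at most $1+U+r$ with the light request, and at most $2-\frac1{2K}$ without it.
\item If the gate is rejected, the policy collects at most $1+U'+r$ with the heavy request, and at most $2-\frac1{2K}$ without it.
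\end{itemize}
In both cases $R\le R^\circ$.

For any rule at the gate, an online policy attains $Y^\circ$. It accepts exactly the bits of value $1$. After accepting the gate, it takes the light request if $U\ge t_{\mathbf c}$. After rejecting the gate, it takes the heavy request if $U'\ge t_{\mathbf c}$, and the filler otherwise. If it took the light or heavy request, it takes coins of total weight exactly $r$, which is a multiple of $1/K$. Otherwise it takes all the coins. Finally it takes the noise request. Apply this to the rule with no wrong levels. By \eqref{eq:gap}, $\opt-\E Y^\circ\ge\frac\delta K\#\{\text{wrong levels}\}$, which gives the claim.
\end{proof}

Let $\sigma^c$ be $\sigma$ with coordinate $c$ flipped. Let $1+\Lambda_c(U)$ be the likelihood ratio of $U$ under $\sigma^c$ with respect to $\sigma$. Explicitly,
\[
\Lambda_c=\frac{-2\eta\sigma_c\psi_c}{1+\eta\sigma_c\psi_c}.
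\]
The supports of these functions are disjoint, so the mean-zero vector $\Lambda=(\Lambda_c(U))_c$ satisfies $\|\Lambda\|_2\le3\eta\le1/2$. For an observation $O$, let $\mathcal I(O)=\E\|\E[\Lambda\mid O]\|_2^2$, with expectations taken under $\sigma$. The next lemma says that ideal play reveals very little.

\begin{lemma}\label{lem:info-ideal}
$\mathcal I(Y^\circ)\le Cm\eta^2K^{-5}$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\mathcal I$ can only grow if we reveal $W$, the decision at the gate, and $(U^*-t_{\mathbf c})^++\Xi$. When the gate is rejected, the conditional mean of $\Lambda$ is zero. Let $\mathcal G_w$ be the set of levels with $W=w$ at which the gate is accepted, and let $n_w=|\mathcal G_w|$. For levels $b$ and $c$, define
\[
f_b(y)=\E\,\phi\big(y-(U-t_b)^+\big),\qquad
q_{cb}(y)=-\eta\sigma_c\int_{I_c}\psi_c(u)\,\phi\big(y-(u-t_b)^+\big)\,du .
\]
Note that $q_{cb}(y)=\E[\Lambda_c(U)\,\phi(y-(U-t_b)^+)]$. With the convention $0/0=0$, we thus have
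\begin{equation}\label{eq:info-sum}
\mathcal I(Y^\circ)\le\frac1K\sum_{w:\,n_w>0}\ \sum_c\int_4^9\frac{\big(\sum_{b\in\mathcal G_w}q_{cb}(y)\big)^2}{\sum_{b\in\mathcal G_w}f_b(y)}\,dy .
\end{equation}

The atoms of $U$ give $f_b(y)\ge\frac14\phi(y)+\frac14\phi(y-1+t_b)$. On the interval $[y-1+t_b,y]$, either $\phi$ is monotone, or both endpoints lie in $[5,7]$. In either case,
\begin{equation}\label{eq:dominate}
\phi(y-x)\le16f_b(y)\qquad\text{for all }x\in[0,1-t_b].
\end{equation}
We bound $q_{cb}$ in three cases.
\begin{itemize}[leftmargin=*]
\item If $b>c$, then $(u-t_b)^+=0$ on $I_c$, so $q_{cb}=0$.
\item If $b<c$, then $(u-t_b)^+=u-t_b$ on $I_c$. Subtract the first-order Taylor polynomial of $\phi(y-u+t_b)$ at $u=t_c$, which is orthogonal to $\psi_c$. Using $|\phi''|\le C\sqrt\phi$ and \eqref{eq:dominate}, we get $|q_{cb}|\le C\eta K^{-3}\sqrt{f_b}$.
\item If $b=c$, then $(u-t_c)^+\in[0,\frac1{2K}]$ on $I_c$. This range is contained in $[0,1-t_{b'}]$ for \emph{every} level $b'$. Subtract the constant $\phi(y)$. Using $|\phi'|\le C\sqrt\phi$ and \eqref{eq:dominate}, we get $|q_{cc}|\le C\eta K^{-2}\min_{b'}\sqrt{f_{b'}}$.
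\end{itemize}
By the Cauchy--Schwarz inequality, the integrand in \eqref{eq:info-sum} is at most
\[
C\eta^2\Big(n_wK^{-6}+\frac{\ind\{c\in\mathcal G_w\}}{n_wK^4}\Big).
\]
There are $K$ values of $c$ and at most $m+1$ values of $w$, and $\sum_wn_w\le K$. Summing proves the lemma.
\end{proof}

A policy may depart from ideal play in order to signal what it has seen. We now show that any such signal is paid for in regret. Let $P_\sigma$ be the law of $Y$ under $\pi$ and $\sigma$.

\begin{lemma}\label{lem:info}
$\sum_c\KL(P_\sigma\,\|\,P_{\sigma^c})\le Cm\eta^2K^{-5}+216\,\eta^2\Delta(\pi)$.
\end{lemma}

\begin{proof}
The likelihood ratio of $Y$ is $1+\E[\Lambda_c(U)\mid Y]$, and $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$. So the left side is at most $\mathcal I(Y)$.

Let $D$ be the total variation distance between the laws of $(U,Y)$ and $(U,Y^\circ)$. We have $Y=R+\Xi/8$ unless the noise request is rejected. The variable $\Xi/8\ge1/2$ is independent of $(U,R,R^\circ)$. Its density is unimodal with maximum $16/3$, so a shift by $x$ changes its law by at most $16|x|/3$ in total variation. By Lemma~\ref{lem:ideal},
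\[
D\le\PP(\text{noise rejected})+\tfrac{16}3\E[R^\circ-R]\le6\,\E[Y^\circ-Y]\le6\Delta(\pi).
\]
Choose a version $g(y)$ of $\E[\Lambda\mid Y=y]$ with $\|g(y)\|_2\le3\eta$ for all $y$. Conditional expectation minimizes mean squared error, and $0\le\|\Lambda-g(y)\|_2^2\le36\eta^2$. Hence
\[
\E\|\Lambda\|_2^2-\mathcal I(Y^\circ)\le\E\|\Lambda-g(Y^\circ)\|_2^2\le\E\|\Lambda-g(Y)\|_2^2+36\eta^2D=\E\|\Lambda\|_2^2-\mathcal I(Y)+36\eta^2D .
\]
Rearranging and applying Lemma~\ref{lem:info-ideal} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\eta=\gamma K^3/\sqrt{mT}$ for a small absolute constant $\gamma\le1/6$. Then $\eta\le1/6$, and $T\delta=\gamma K\sqrt{T/m}/256$. Let $\bar R$ be the learner's regret averaged over uniformly random $\sigma$. We show that $\bar R\ge T\delta/4$. By conditioning on all random seeds, including those used inside policies, we may assume that the learner and her policies are deterministic. We may also assume $\bar R\le T\delta$.

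Let $\PP_\sigma$ be the law of the $T$ observed totals. The chain rule and Lemma~\ref{lem:info} give
\[
\frac1{K2^K}\sum_{\sigma,c}\KL(\PP_\sigma\,\|\,\PP_{\sigma^c})\le\frac{CTm\eta^2}{K^6}+\frac{216\,\eta^2\bar R}{K}\le C\gamma^2+\gamma^3\frac{K^6}{\sqrt T}\le\frac12,
\]
where the last step uses $K\le T^{1/12}$ and holds for small $\gamma$. By the inequalities of Pinsker and Jensen, the total variation distance between $\PP_\sigma$ and $\PP_{\sigma^c}$ is at most $1/2$ on average.

For any policy, level $c$ is wrong under exactly one of $\sigma$ and $\sigma^c$. In every episode, the two probabilities that it is wrong therefore sum to at least one minus this distance. So the expected fraction of wrong levels, averaged over $\sigma$, is at least $1/4$. Lemma~\ref{lem:ideal} gives $\bar R\ge T\delta/4=\Omega(K\sqrt{T/m})$.
\end{proof}

\section{Auxiliary Technical Lemmas}

The first lemma is the relative Vapnik--Chervonenkis inequality \citep[Theorem~5.1]{BBL05}, applied in both directions to intervals, which cut out at most $(2r+1)^2$ subsets of $2r$ points.

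\begin{lemma}\label{lem:vc}
Let $\hat D$ be the empirical distribution of $r$ independent samples from a distribution $D$ on $\mathbb R$. With probability at least $1-\delta$, every interval $I$ satisfies
\[
|D(I)-\hat D(I)|\le\sqrt{\alpha\max\{D(I),\hat D(I)\}},\qquad\text{where }\alpha=\frac4r\log\frac{8(2r+1)^2}{\delta}.
\]
In particular, $(D(I)^{1/2}-\hat D(I)^{1/2})^2\le\alpha$.
\end{lemma}

The second collects standard facts about Gaussian averages.

\begin{lemma}\label{lem:width}
Let $\|\cdot\|$ be a seminorm on a Euclidean space, and let $\omega(\Sigma)=\E\|g\|$ for $g\sim\N(0,\Sigma)$.
\begin{enumerate}
\item If $\Sigma\preceq a^2\Sigma'$ with $a\ge0$, then $\omega(\Sigma)\le a\,\omega(\Sigma')$.
\item Every vector $x$ satisfies $\|x\|=\sqrt{\pi/2}\;\omega(xx^\top)$.
\item Independent bounded random vectors $w_j$ satisfy
$\E\big\|\sum_j(w_j-\E w_j)\big\|\le\sqrt{2\pi}\;\E\,\omega\big(\sum_jw_jw_j^\top\big)$.
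\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, add an independent $\N(0,a^2\Sigma'-\Sigma)$ vector and use Jensen's inequality. The second holds because a standard normal variable has mean absolute value $\sqrt{2/\pi}$. For the third, let $g_j$ be independent standard normal variables. Symmetrization bounds the left side by $2\,\E\|\sum_j\mathrm{sign}(g_j)w_j\|$. By Jensen's inequality over the magnitudes $|g_j|$, this is at most $\sqrt{2\pi}\,\E\|\sum_jg_jw_j\|$. Given the $w_j$, the last sum is Gaussian with covariance $\sum_jw_jw_j^\top$.
\end{proof}

\end{document}
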